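\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ou}{\overline{\tau}}
\newcommand{\un}{\underline{\tau}}

\title{On capacity and redundancy in probability\\ of memoryless sources over countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The redundancy of a class of sources is often read as the number of bits that
the data reveal about the source. Over a countable alphabet, the average
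redundancy can be dominated by samples that are rarely seen. It then tells us
neither how many bits can be learned reliably, nor what rate a universal
fixed-rate code needs.

We determine both quantities. For every class of memoryless sources over the
natural numbers, we give an exact single letter formula for the exponential growth
rate of the number of sources that can be distinguished with vanishing error. The
upper growth rate is also the per-symbol redundancy in probability, provided the
class satisfies a uniform version of Feller's condition for the weak law of large
numbers. Without that condition, this redundancy is infinite. For marginals of
finite entropy, we obtain a necessary and sufficient condition for Shannon's
fixed-rate source coding theorem to hold universally. The condition is strictly
weaker than Kieffer's condition for variable length codes, and it also
characterizes the class of all stationary ergodic sources with the given marginals.
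\end{abstract}

When the alphabet is as large as the sample, as it is in language modeling,
universal compression depends on what is assumed about the source. Suppose that
the source is memoryless, and that its marginal belongs to a known class $\cP$ of
distributions over $\N$. One would like to read the cost of compressing long
strings from the single letter properties of $\cP$.

Hosseini and Santhanam~\cite{HS14} showed that the average redundancy can be finite
for one letter and still grow linearly with the length of the string. They
interpreted this through the redundancy-capacity theorem: the encoder never stops
gaining information about the source. The interpretation raises two questions.
How many bits per symbol can actually be decoded about the source? And how many
bits per symbol does a universal code lose on the samples that it actually meets?
The second question is the universal version of Shannon's source coding theorem,
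in which the rate is fixed and the block error probability must vanish. Over a
finite alphabet both answers are zero~\cite{Ziv72}. Over a countable alphabet, the
earlier work falls into three groups.

\paragraph{Average and worst case redundancy}
Consider stationary ergodic sources whose marginals have finite entropy. A weakly
universal variable length code exists if and only if some distribution $q$
satisfies
\begin{equation}\label{eq:kieffer}
E_p\log\frac1{q(X)}<\infty\quad\text{for every marginal $p$ in the class.}
\end{equation}
This is Kieffer's theorem~\cite{Kie78}; see also~\cite{GPM94}. For memoryless
classes, the worst case regret is sublinear whenever it is finite~\cite{BGG09}.
The asymptotic per-symbol average redundancy is characterized by the tail
redundancy of~\cite{HS18}, which settles the question left open in~\cite{HS14}.
These are the results closest to ours. We will see that they do not answer the
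two questions above. In particular, both answers can be zero for a class that
violates~\eqref{eq:kieffer}.

\paragraph{Relaxed recovery}
One can avoid conditions such as~\eqref{eq:kieffer} by asking the decoder for less.
It may recover only the pattern of repetitions in the string~\cite{OSZ04}, or all
but a vanishing fraction of the letters~\cite{SP17}. In this paper the whole
string must be recovered with high probability.

\paragraph{Coverings and information spectra}
Mixing the memoryless sources in a cover of $\cP$ is a classical way to bound
redundancy from above~\cite{BC91,YB99}. The matching lower bounds
in~\cite{HO97,YB99} use conditions that make relative entropy comparable with
Hellinger distance. The information spectrum method~\cite{VH94,Han03} needs no such
conditions and gives formulas for capacities and fixed coding rates, but the
formulas are in terms of length-$n$ distributions.

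\bigskip
Our answers use one single letter quantity. Cap the loss on a letter at $t$ bits,
\begin{equation}\label{eq:Dt}
D_t(p\|q)=\sum_x p(x)\min\Big\{\log\frac{p(x)}{q(x)},\,t\Big\}.
\end{equation}
Let $N_t(r)$ be the smallest number of distributions over $\N$ such that every
$p\in\cP$ has $D_t(p\|q)\le r$ for one of them, and let
\begin{equation}\label{eq:tau}
\ou(\cP)=\inf\{r>0:\ \log N_t(r)=O(t)\}.
\end{equation}
Like the tail redundancy, this involves a limit, but only distributions of one
letter appear in it.

Theorem~\ref{thm:main} shows that, for every class, $\ou(\cP)$ is exactly the
upper exponential growth rate of the number of sources that can be distinguished
with vanishing error. A parallel formula gives the lower growth rate. Suppose
further that some $q_0$ satisfies
\begin{equation}\label{eq:feller}
\lim_{s\to\infty}\ \sup_{p\in\cP}\ s\cdot p\Big(\log\frac{p(X)}{q_0(X)}>s\Big)=0 .
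\end{equation}
Then $\ou(\cP)$ is also the per-symbol redundancy in probability, and allowing any
fixed error probability below one does not reduce it. If no $q_0$
satisfies~\eqref{eq:feller}, the redundancy at vanishing error is infinite.

Theorem~\ref{thm:weak} gives the corresponding formula when the convergence need
not be uniform over the class. For marginals of finite entropy it yields the
fixed-rate counterpart of Kieffer's theorem, Corollary~\ref{cor:shannon}. For Borel
classes, Theorem~\ref{thm:prior} shows that every value below this redundancy is
forced on almost all sources by a single prior.

The main step is a converse. From any block code that does well with some fixed
positive probability, we extract a short list of single letter codes that do
almost as well in the sense of~\eqref{eq:Dt}. No moment or entropy assumption is
needed.

The results also sharpen the picture in~\cite{HS14}. The class $\cB$ constructed
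there has linear average redundancy, but its capacity is zero. However, a small
change in the other example of that paper, the class $\cI$, gives sources of finite
entropy that each reveal $c$ bits per symbol forever, for any prescribed
$0<c<\infty$. Finally, consider the class of all $p$ with $p(\log X>s)\le G(s)$,
where $G$ is nonincreasing and $sG(s)\to0$. Our formula then becomes
$\limsup_t\int_{\log t}^tG(s)\,ds$.

\section{Notation and background}

We write $\N=\{1,2,\ldots\}$, and $\log$ is the logarithm to base 2. As
in~\cite{HS14}, $T_i=\{2^i,\ldots,2^{i+1}-1\}$ for $i\ge0$. A class is a nonempty
set of distributions over $\N$. The symbol $p$ denotes both a distribution and the
memoryless source with that marginal, and $H(p)$ is its entropy. The infimum of
the empty set is $\infty$.

\subsection{Redundancy in probability}

For a distribution $Q$ over $\N^n$ and a sample $X^n$ from $p$, put
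\[
\imath_Q=\log\frac{p(X^n)}{Q(X^n)} .
\]
A \emph{code} is a sequence $Q=(Q_n)$ of distributions over $\N^n$. Countably many
codes can be mixed with fixed positive weights. The mixture loses only a constant
number of bits to each of them.

\paragraph{Strong compression}
For $0<\epsilon<1$ let
\[
R_n(\epsilon)=R_n(\cP,\epsilon)=\inf\Big\{u\ge0:\ \text{some $Q$ over $\N^n$ has }
\sup_{p\in\cP}p(\imath_Q>u)\le\epsilon\Big\}.
\]
The \emph{strong redundancy in probability} is
\[
\rho_s(\cP)=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\frac{R_n(\epsilon)}n .
\]
If $\rho_s(\cP)<r$, then letting $\epsilon$ decrease slowly with $n$ gives a code
with $\sup_{p\in\cP}p(\imath_{Q_n}>rn)\to0$.

\paragraph{Weak compression}
The redundancy of a code $Q$ on a source $p$, and the \emph{weak redundancy in
probability} of $\cP$, are
\[
\rho(p,Q)=\inf\{r>0:\ p(\imath_{Q_n}>rn)\to0\},\qquad
\rho_w(\cP)=\inf_Q\sup_{p\in\cP}\rho(p,Q).
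\]
Mixing shows that the infimum over $Q$ is attained. Clearly $\rho_w\le\rho_s$.

\paragraph{Fixed-rate codes}
A \emph{fixed-rate code} of rate $R$ is a sequence of sets $A_n\subset\N^n$ with
$|A_n|\le2^{nR}$. It is \emph{reliable} for a source if the probability of $A_n$
tends to one. Suppose that all members of $\cP$ have finite entropy. Then
$\rho_w(\cP)$ is the least $c\in[0,\infty]$ with the following property: for every
$R>0$, some code of rate $R$ is reliable for all $p\in\cP$ with $H(p)+c<R$.

To see this, recall that $-\frac1n\log p(X^n)\to H(p)$ in probability. Given $Q$,
take $A_n=\{Q_n\ge2^{-nR}\}$. Given the fixed-rate codes, mix the uniform
distributions on their sets $A_n$ over all rational $R$.

\subsection{Capacity}

For $0<\gamma<1$, let $M_n(\gamma)$ be the supremum of the $M$ for which there are
$p_1,\ldots,p_M\in\cP$ and disjoint sets $S_1,\ldots,S_M\subset\N^n$ with
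$p_i(S_i)\ge\gamma$ for all $i$. The lower and upper \emph{capacities} of $\cP$ are
\[
\underline C(\cP)=\lim_{\gamma\uparrow1}\liminf_{n\to\infty}\frac{\log M_n(\gamma)}n,
\qquad
\overline C(\cP)=\lim_{\gamma\uparrow1}\limsup_{n\to\infty}\frac{\log M_n(\gamma)}n .
\]
They are the ordinary and the optimistic capacity of the channel whose input is a
source and whose output is a sample from it.

\subsection{Capped redundancy and Feller classes}

The cap $t$ in~\eqref{eq:Dt} is always a positive integer. Along
with~\eqref{eq:tau} we use
\[
\un(\cP)=\inf\Big\{r>0:\ \liminf_{t\to\infty}\tfrac1t\log N_t(r)<\infty\Big\}.
\]
A class is \emph{Feller with respect to $q_0$} if~\eqref{eq:feller} holds. It is
\emph{Feller} if this is so for some distribution $q_0$. The name refers to the
condition $sP(|W|>s)\to0$ for the weak law of large numbers with truncated
means~\cite[Section VII.7]{Fel71}.

We will use the following bounds repeatedly. Let $X\sim p$,
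$Z=\log(p(X)/q(X))$, $Y=\min(Z,t)$ and $D=EY=D_t(p\|q)$. Since $E2^{-Z}\le1$, and
$s^2e^{s/4}\le3\cdot2^s$ for $s\ge0$,
\begin{equation}\label{eq:neg}
p(Z<-s)\le2^{-s},\qquad EZ^-\le2,\qquad E\big[(Z^-)^2e^{Z^-/4}\big]\le3 .
\end{equation}
Thus $EY^+\le D+2$, and so
\begin{equation}\label{eq:pos}
p(Z>t)\le\frac{D+2}t,\qquad E(Y^+)^2\le t(D+2).
\end{equation}
Also $E2^{-Y}\le1+2^{-t}$. Jensen's inequality, conditionally on a set
$A\subset\N$, therefore gives
\begin{equation}\label{eq:jensen}
E[Y;\,X\in A]\ \ge\ p(A)\log p(A)-2^{1-t}.
\end{equation}

\section{Redundancy and Feller's condition}

We first show that~\eqref{eq:feller} is necessary for compression in probability.
For a distribution $Q$ over $\N^n$, let $\bar Q$ be the average of its $n$ single
letter marginals.

\begin{lemma}\label{lm:marginal}
If $p(\imath_Q\le u)\ge\gamma>1/n$, then
\[
n\cdot p\Big(\log\frac{p(X)}{\bar Q(X)}>u+3\log n\Big)\le\ln\frac1{\gamma-1/n}.
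\]
\end{lemma}

\begin{proof}
Let $Q^{(i)}$ be the $i$th marginal of $Q$. Put
\[
V_i=\frac{Q(X^n)}{p(X^n)}\cdot\frac{p(X_i)}{Q^{(i)}(X_i)},
\]
with $V_i=0$ when $Q(X^n)=0$. Then $E_pV_i\le1$. By Markov's inequality, with
probability at least $\gamma-1/n$ we have both $\imath_Q\le u$ and
$\max_iV_i\le n^2$. Since $\bar Q\ge Q^{(i)}/n$, on this event
$\log(p(X_i)/\bar Q(X_i))\le u+3\log n$ for every $i$. So the single letter
probability $\beta$ in the statement satisfies
$e^{-n\beta}\ge(1-\beta)^n\ge\gamma-1/n$.
\end{proof}

\begin{corollary}\label{cor:feller}
Let $Q$ be a code and let $q_0=\sum_n\bar Q_n/(n(n+1))$. A class $\cF$ is Feller
with respect to $q_0$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\sup_{p\in\cF}p(\imath_{Q_n}>rn)\to0$ for some $0<r<\infty$.
\item[(b)] $\sup_{p\in\cF}p(\imath_{Q_n}>u_n)\le\epsilon$ for all large $n$, where
$\epsilon<1$ and $u_n=o(n)$.
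\end{enumerate}
\end{corollary}

\begin{proof}
Let $\omega(s)=\sup_{p\in\cF}p(\log(p(X)/q_0(X))>s)$. Replacing $\bar Q_n$ by $q_0$
costs at most $2\log(n+1)$ bits. In case (a), Lemma~\ref{lm:marginal} gives
$n\,\omega((r+1)n)\to0$. As $\omega$ is nonincreasing, $s\,\omega(s)\to0$.

In case (b), for every $K$ and all large $n$ the lemma gives
$n\,\omega(n/K)\le\ln\frac2{1-\epsilon}$. Taking $n=\lfloor Ks\rfloor$ yields
$\limsup_s s\,\omega(s)\le\frac1K\ln\frac2{1-\epsilon}$. Now let $K\to\infty$.
\end{proof}

A Feller class is tight, because $p(X>m)\le\omega(s)+2^sq_0(X>m)$. It need not have
finite average redundancy, as the next example shows. The example also tests the
encoder of~\cite{HS14}, which describes the pattern of the string and then
describes each new letter with one fixed distribution $q$.

\paragraph{Construction}
For $l\ge1$ let $h_l=\lfloor2^{l/2}\rfloor$ and $v_l=1/(l2^l)$. Split $T_{2^l}$ into
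intervals of length $2^{h_l}$. Choose one interval, and spread probability $v_l$
uniformly over it. Give the remaining probability $1-\ln2$ to the letter 1. Let
$\cJ$ be the class of distributions obtained from all such choices. Its members
all have the same finite entropy.\hfill$\Box$

\begin{proposition}\label{pr:J}
We have $\rho_s(\cJ)=0$. Yet for every distribution $q$ there is $p\in\cJ$ such
that $E_p\log(1/q(X))=\infty$ and
\[
\frac1n\sum_{x\in\{X_1,\ldots,X_n\}}\log\frac1{q(x)}\to\infty
\quad\text{in probability.}
\]
\end{proposition}

\begin{proof}
Let $Q_n$ be the mixture in which the intervals are chosen uniformly and
independently. Then $\imath_{Q_n}$ is the sum of $2^l-h_l$ over the levels $l$
visited by the sample. This is at most twice the largest visited value of $2^l$.
Hence, for every $\delta>0$,
\[
p(\imath_{Q_n}>2\delta n)\le n\sum_{l:\,2^l>\delta n}v_l\to0
\]
uniformly over $\cJ$. This proves the first claim.

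Given $q$, choose at each level an interval of least $q$-probability. At least half
of its letters have $q(x)\le2^{1-2^l}$, and so $\log(1/q(x))\ge2^{l-1}$. Call these
letters expensive. Then $E_p\log(1/q(X))\ge\sum_l1/(4l)=\infty$.

Let $\Lambda_n$ be the set of levels with $h_l\ge3\log n$ and $2^l\le\sqrt n$. With
probability at least $1-1/n$, no letter from these levels appears twice. Put
$f(x)=2^{l-1}$ if $x$ is an expensive letter of a level $l\in\Lambda_n$, and
$f(x)=0$ otherwise. Then $Ef\ge\sum_{l\in\Lambda_n}1/(4l)\to\infty$, and
$\operatorname{Var}f\le\sqrt n\,Ef$. By Chebyshev's inequality,
$\frac1n\sum_if(X_i)\ge\frac12Ef$ with probability tending to one.
\end{proof}

So Kieffer's condition is not necessary for fixed-rate coding. Moreover, a single
fixed code for new letters can have infinite redundancy on a class whose
redundancy is zero. This is why~\eqref{eq:tau} uses a growing list of codes.

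\section{Length-$n$ redundancy}

The lower bound in~\cite{HS14} comes from distinguishable sources. For redundancy
in probability, that method always gives the right answer. The next lemma is a
form of the one-shot channel coding theorem. The greedy argument is in the manner
of Feinstein~\cite{Fei54} and of Barman and Fawzi~\cite{BF18}.

\begin{lemma}\label{lm:dual}
For $0<\epsilon<\gamma<1$ and $\kappa=2/(\gamma-\epsilon)$,
\[
\log M_n(\gamma)\le R_n(\epsilon)+\log\kappa,\qquad
R_n(\gamma)\le\log M_n(\epsilon)+2\log\kappa .
\]
\end{lemma}

\begin{proof}
If $p_i(S_i)\ge\gamma$ and $p_i(\imath_Q>u)\le\epsilon$, then
$Q(S_i)\ge2^{-u}(\gamma-\epsilon)$. Summing over disjoint sets gives the first bound.

For the second, let $0\le u<R_n(\gamma)$ and start with any $p_1\in\cP$. Suppose
that $p_1,\ldots,p_m$ have been chosen and $\kappa m\le2^u$. Apply the definition of
$R_n(\gamma)$ to their uniform mixture. It gives $p_{m+1}\in\cP$ under which
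\[
p_{m+1}(X^n)>\kappa\sum_{i\le m}p_i(X^n)
\]
with probability more than $\gamma$. Adding this source raises
$\sum_{x^n}\max_ip_i(x^n)$ by at least $\gamma(1-1/\kappa)\ge\epsilon+1/\kappa$.

We stop with $M\ge2^u/\kappa$ sources. Their maximum likelihood regions $S_i$
satisfy $\sum_ip_i(S_i)\ge M(\epsilon+1/\kappa)$. Hence at least $M/\kappa$ of them
have $p_i(S_i)\ge\epsilon$.
\end{proof}

\subsection{A source with more to learn at every length}

If the single letter average redundancy is finite, one code has sublinear
redundancy on every fixed source in the class~\cite{Kie78,BGM92}. So in the
example of~\cite{HS14}, the difficult source has to change with $n$. We now give an
example in which it does not. It differs from the class $\cI$ of~\cite{HS14} by a
logarithmic factor in the probabilities.

\paragraph{Construction}
Fix $0<c<\infty$. Let $w_i=c/(i^2\ln i\,\ln2)$ for $i\ge i_0$, where $i_0\ge2$ is so
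large that these numbers sum to at most one. Choose one letter from each $T_i$,
$i\ge i_0$, and give it probability $w_i$. Give the rest to the letter 1. Let
$\cI_c$ be the class of all such distributions. They all have the same finite
entropy. Let $\pi$ be the prior that makes the choices uniformly and
independently, and let $Q^\pi$ be the resulting mixture.\hfill$\Box$

\begin{proposition}\label{pr:Ic}
For every $p\in\cI_c$, $\frac1n\imath_{Q^\pi_n}\to c$ in probability. For every code
$Q$ and $\pi$-almost every $p$, we have $p(\imath_{Q_n}\le rn)\to0$ for all $r<c$.
\end{proposition}

\begin{proof}
The quantity $\imath_{Q^\pi_n}$ is the sum of the indices $i\ge i_0$ for which the
sample visits $T_i$. Let $a=\sqrt n/\ln n$. The indices $i\le a$ contribute at most
$a^2=o(n)$. An index $i>n$ occurs with probability at most
$n\sum_{i>n}w_i\to0$.

The indices in between contribute a sum with mean
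$\sum_{a<i\le n}i(1-(1-w_i)^n)$. This is at most $n\sum_{a<i\le n}iw_i$. Since
$nw_i\to0$ uniformly for $i\ge\sqrt n$, it is at least
$(1-o(1))n\sum_{\sqrt n\le i\le n}iw_i$. Both bounds are $(c+o(1))n$. Visits to
different blocks are negatively correlated, because
$1-w_i-w_j\le(1-w_i)(1-w_j)$. So the variance is at most
$n\sum_{i_0\le i\le n}i^2w_i=o(n^2)$. This proves the first claim.

For the second, Markov's inequality under $Q^\pi_n$ gives
\[
\sum_n\int p\big(Q_n(X^n)>n^2Q^\pi_n(X^n)\big)\,d\pi(p)\le\sum_nn^{-2}<\infty .
\]
For almost every $p$, therefore, $\imath_{Q_n}\ge\imath_{Q_n^\pi}-2\log n$ with
probability tending to one.
\end{proof}

Thus $\rho_w(\cI_c)=c$. Universal fixed-rate codes for this class exist, but they
need $c$ bits per symbol beyond the entropy.

\subsection{From single letter codes to block codes, and back}

The first direction is a weak law of large numbers.

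\begin{lemma}\label{lm:direct}
Fix $r,\delta>0$ and an integer $L\ge8(r+5)/\delta^2$. Let $t=\lceil n/L\rceil$. The
following hold uniformly over pairs $p,q$ with $D_t(p\|q)\le r$.
\begin{enumerate}
\item[(a)] Let $Q$ be memoryless with marginal $q$. For all large $n$,
\[
p\big(\imath_Q\le(r+\delta)n\big)\ge\tfrac12e^{-2L(r+2)} .
\]
\item[(b)] Let $p$ range over a class that is Feller with respect to $q_0$, and let
$Q$ be memoryless with marginal $\tilde q=(1-\frac1n)q+\frac1nq_0$. Then
$p(\imath_Q\le(r+\delta)n)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z_i=\log(p(X_i)/q(X_i))$. By~\eqref{eq:pos},
$p(Z_i>t)\le(r+2)/t\le\frac12$ for large $n$. So the event that all $Z_i\le t$ has
probability at least $e^{-2n(r+2)/t}\ge e^{-2L(r+2)}$.

Given this event, the $Z_i$ are independent and identically distributed, with mean
at most $D_t(p\|q)\le r$. By~\eqref{eq:neg} and~\eqref{eq:pos}, their second moment
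is at most $2t(r+5)$. For large $n$ we have $t\le2n/L$. Chebyshev's inequality then
bounds the conditional probability of $\sum_iZ_i>(r+\delta)n$ by
$4(r+5)/(L\delta^2)\le\frac12$.

(b) Let $W=\log(p(X)/q_0(X))$ and $\tilde Z=\log(p(X)/\tilde q(X))$. For $n\ge2$,
\[
\tilde Z\le\min\Big\{\log\frac{p(X)}{q(X)}+\frac2n,\ W+\log n\Big\}.
\]
By~\eqref{eq:feller}, $n\,p(\tilde Z>t)\to0$. So with probability tending to one,
$\imath_Q$ equals the sum of $n$ independent copies of $\min(\tilde Z,t)$. Each has
mean at most $r+2/n$. By~\eqref{eq:neg} and~\eqref{eq:feller}, each has second
moment at most
\[
3+2\log^2n+4\int_0^ts\,p(W>s)\,ds=o(n).
\]
Chebyshev's inequality completes the proof.
\end{proof}

The other direction is the main step. It starts from Barron's idea of using the
conditional distributions of a block code as estimates of the
marginal~\cite{Bar87}. There may be infinitely many of these, and when the entropy
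is infinite we cannot name one cheaply by listing the sample that produced it. We
draw a list of them at random instead. A doubly exponential estimate, in the spirit
of Ahlswede's elimination technique~\cite{Ahl78}, shows that one list serves all
sources.

\begin{lemma}\label{lm:converse}
Fix an integer $b\ge1$ and $\gamma,\delta\in(0,1)$. There are integers $K$ and $n_0$
with the following property. Let $n\ge n_0$ and $t=\lfloor n/K\rfloor$, and let $Q$
be any distribution over $\N^n$. Then there is a set $\cL$ of at most $2^{(b+1)n}$
distributions over $\N$ such that, for every distribution $p$ and every
$r\in[0,b]$,
\begin{equation}\label{eq:conv}
p(\imath_Q\le rn)\ge\gamma\quad\Longrightarrow\quad
\min_{q\in\cL}D_t(p\|q)\le r+\delta .
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
\eta=\frac{\delta}{4(b+6)},\qquad c_0=1+\ln\frac2\gamma,\qquad
K=\Big\lceil\max\Big\{\frac{c_0}{2\eta^2},\frac{32c_0}{\delta}\Big\}\Big\rceil,
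\qquad\alpha=\frac{\gamma}{4n}2^{-bn}.
\]
Throughout, ``large $n$'' depends only on $b,\gamma,\delta$. Define
$Q(\cdot|x^{i-1})$ arbitrarily on prefixes of probability zero. Let $\mu$ be the law
of the random distribution $Q(\cdot|X^{i-1})$, where $X^n\sim Q$ and $i$ is
independent and uniform on $\{1,\ldots,n\}$.

\emph{Step 1: $\mu$ gives enough weight to good codes.} Let $p$ and $r$ satisfy the
hypothesis of~\eqref{eq:conv}. We claim that
\begin{equation}\label{eq:weight}
\mu\{q:\ D_t(p\|q)\le r+\delta/2\}\ge2\alpha .
\end{equation}
Let $\lambda=2\eta/t\le\frac14$. For any $q$, take $Y$ and $D$ as in Section~1.3. We
use $e^{-y}\le1-y+\frac12y^2e^{y^-}$ together with~\eqref{eq:neg}
and~\eqref{eq:pos}:
\[
Ee^{-\lambda Y}\le1-\lambda D+\frac{\lambda^2}2\big(t(D+2)+3\big)
\le\exp\big(-\lambda[(1-\eta)D-5\eta]\big).
\]
Now draw $X^n$ from $p$. Let $Y_i$ and $D_i$ be these quantities for
$q=Q(\cdot|X^{i-1})$ and the letter $X_i$. Conditioning successively on the past
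gives
\[
E_p\exp\Big(\lambda\sum_{i=1}^n\big[(1-\eta)D_i-5\eta-Y_i\big]\Big)\le1 .
\]
By Markov's inequality and the choice of $K$, with probability at least
$1-\gamma/2$,
\[
(1-\eta)\sum_iD_i\ \le\ \sum_iY_i+5\eta n+\frac t{2\eta}\ln\frac2\gamma
\ \le\ \sum_iY_i+6\eta n .
\]
Let $F$ be the event that this holds and that $\imath_Q\le rn$. Then
$p(F)\ge\gamma/2$, and hence $Q(F)\ge2^{-bn}\gamma/2$. On $F$ we have
$\sum_iY_i\le\imath_Q\le rn$. So some $i$ satisfies
$D_i\le(r+6\eta)/(1-\eta)\le r+\delta/2$. This proves~\eqref{eq:weight}.

\emph{Step 2: choosing the list.} This step does not involve $p$ or $r$. Let
$s=(b+1)n$ and $k=n^4$. Let $\Gamma$ be the set of multiples of $1/n$ in $[-s,s]$,
and let $\nu$ be the product of $\bar Q$ and the uniform distribution on $\Gamma$.
For $(x,a)$ in the support of $\nu$, define
\[
\phi_q(x,a)=\Big(a+\log\frac{\bar Q(x)}{q(x)}\Big)\ \text{ clipped to }[-t,t].
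\]
For a string $z$ of $k$ such pairs, let $\phi_q(z)$ be the average of $\phi_q$ over
its entries. Let $\xi(z)$ be the least number with
$\mu\{q:\phi_q(z)\le\xi(z)\}\ge\alpha$. Say that a list \emph{misses} $z$ if none of
its members has $\phi_q(z)\le\xi(z)$.

A list of $2^{(b+1)n}$ independent draws from $\mu$ misses a given $z$ with
probability at most $\exp(-\alpha2^{(b+1)n})$. Averaging over $z$, we can fix a list
$\cL$ such that
\begin{equation}\label{eq:miss}
\nu^k\{z:\ \cL\text{ misses }z\}\le\exp\big(-\gamma2^n/(4n)\big).
\end{equation}

\emph{Step 3: the list serves every source.} Take $p$ and $r$ as in Step 1. Let $A$
be the set of $x$ in the support of $p$ with $|\log(p(x)/\bar Q(x))|\le s$. By
Lemma~\ref{lm:marginal} and~\eqref{eq:neg}, $p(A^c)\le c_0/n$ for large $n$. For
$x\in A$, let $a(x)$ be a point of $\Gamma$ nearest to $\log(p(x)/\bar Q(x))$. Let
$\tilde p$ be the law of $(X,a(X))$ when $X$ is drawn from $p$ conditioned on $A$.
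For large $n$,
\begin{equation}\label{eq:dom}
\tilde p\le2^{s+1}|\Gamma|\,\nu\le2^{2s}\nu .
\end{equation}
Also, for large $n$ and every $q$,
\begin{equation}\label{eq:bias}
\big|E_{\tilde p}\phi_q-D_t(p\|q)\big|\le\frac1n+2^{1-t}+2t\,p(A^c)\le\frac\delta8 .
\end{equation}
The three terms come from rounding, from clipping at $-t$ (by~\eqref{eq:neg}), and
from conditioning on $A$.

Draw $z$ from $\tilde p^k$. Call $q$ \emph{inaccurate} if
$|\phi_q(z)-D_t(p\|q)|>\delta/4$. By~\eqref{eq:bias} and Hoeffding's inequality,
each $q$ is inaccurate with probability at most $\zeta=2\exp(-\delta^2n^2/128)$.
Consider three events.
\begin{itemize}
\item Some member of $\cL$ is inaccurate. This has probability at most
$2^{(b+1)n}\zeta$.
\item The inaccurate distributions have $\mu$-weight more than $\alpha$. This has
probability at most $\zeta/\alpha$.
\item The list $\cL$ misses $z$. By~\eqref{eq:miss} and~\eqref{eq:dom}, this has
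probability at most $2^{2sk}\exp(-\gamma2^n/(4n))$.
\end{itemize}
All three bounds tend to zero. For large $n$ we can therefore fix $z$ outside the
three events.

By~\eqref{eq:weight}, the distributions with $\phi_q(z)\le r+3\delta/4$ have
$\mu$-weight at least $\alpha$. So $\xi(z)\le r+3\delta/4$. Some $q\in\cL$ has
$\phi_q(z)\le\xi(z)$, and this $q$ is not inaccurate. Hence
$D_t(p\|q)\le r+\delta$.
\end{proof}

\subsection{Characterization}

\begin{theorem}\label{thm:main}
Let $\cP$ be any class of distributions over $\N$.
\begin{enumerate}
\item[(a)] $\overline C(\cP)=\ou(\cP)$ and $\underline C(\cP)=\un(\cP)$.
\item[(b)] If $\cP$ is Feller, then for every $\epsilon\in(0,1)$,
\[
\limsup_{n\to\infty}\frac{R_n(\epsilon)}n
=\limsup_{n\to\infty}\frac{\log M_n(\epsilon)}n=\ou(\cP).
\]
The same holds with $\liminf$ and $\un(\cP)$. In particular,
$\rho_s(\cP)=\ou(\cP)$.
\item[(c)] If $\cP$ is not Feller, then $\rho_s(\cP)=\infty$.
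\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:dual}, it is enough to prove (a) and (b) with $R_n$ in place of
$\log M_n$.

For the lower bounds, fix $\epsilon,\delta\in(0,1)$. Suppose that $R_n(\epsilon)<rn$
for infinitely many $n$. Apply Lemma~\ref{lm:converse} with $b=\lceil r\rceil$ and
$\gamma=1-\epsilon$. For all large such $n$, and $t=\lfloor n/K\rfloor$,
\[
\log N_t(r+\delta)\le(b+1)n\le(b+1)K(t+1).
\]
So $\un\le r+\delta$. If $R_n(\epsilon)<rn$ for all large $n$, the bound holds for
all large $t$, and $\ou\le r+\delta$. Thus every class and every $\epsilon$ satisfy
\[
\liminf_nR_n(\epsilon)/n\ge\un,\qquad\limsup_nR_n(\epsilon)/n\ge\ou .
\]

For the upper bounds, let $r>\un$. Then there is $K$ such that $\log N_t(r)\le Kt$
for all $t$ in an infinite set $S$. If $r>\ou$, we may take $S$ to contain all
large $t$. Fix $\delta>0$, and take $L$ as in Lemma~\ref{lm:direct} with
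$L\ge2K/\delta$. Let $n$ be large, with $t=\lceil n/L\rceil\in S$. Mix uniformly the
memoryless sources given by a cover of size $N_t(r)$. The mixture loses at most
$Kt\le\delta n$ bits to each of them. By Lemma~\ref{lm:direct}(a),
\[
R_n(\epsilon)\le(r+2\delta)n\qquad\text{whenever }
\epsilon\ge1-\tfrac12e^{-2L(r+2)} .
\]
This proves (a). If $\cP$ is Feller, replace each $q$ in the cover by $\tilde q$.
Lemma~\ref{lm:direct}(b) then gives the same bound for every fixed $\epsilon$,
which proves (b). Part (c) is Corollary~\ref{cor:feller}(a).
\end{proof}

We can now say exactly when redundancy in probability is sublinear. It turns out
that success with any fixed positive probability is enough.

\begin{corollary}\label{cor:sublinear}
For any class $\cP$, the following are equivalent.
\begin{enumerate}
\item[(a)] $R_n(\epsilon)=o(n)$ for every $\epsilon\in(0,1)$.
\item[(b)] $\log M_n(\gamma)=o(n)$ for some $\gamma\in(0,1)$.
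\item[(c)] $R_n(\epsilon)=o(n)$ for some $\epsilon\in(0,1)$.
\item[(d)] $\cP$ is Feller, and $\log N_t(r)=O(t)$ for every $r>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lm:dual}, (a) implies (b) and (b) implies (c). Under (c), the class
is Feller by Corollary~\ref{cor:feller}(b), and then $\ou=0$ by
Theorem~\ref{thm:main}(b). The same theorem shows that (d) implies (a).
\end{proof}

As an illustration, take the class $\cB$ of~\cite{HS14}. Its members put
probability $\theta\in(0,1]$ on one letter $x\in T_{\lfloor1/\theta\rfloor}$, and
the rest on the letter 1. Fix $K$. If $\lfloor1/\theta\rfloor>Kt$, the point mass
at 1 has $D_t\le\theta t\le1/K$. Otherwise, use the distribution on $\{1,x\}$
proportional to $(\lceil t(1-\theta)\rceil,\lceil t\theta\rceil)$, for which
$D_t\le\log(1+2/t)$. Hence $N_t(1/K)\le1+(t+1)^22^{Kt+1}$ for large $t$, and
$\overline C(\cB)=0$.

On the other hand, any $q_0$ gives probability at most $2^{-i}$ to some letter of
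$T_i$. Taking that letter and $\theta=1/i$ shows that $\cB$ is not Feller. So $\cB$
has capacity zero and $\rho_s(\cB)=\infty$, while its per-symbol average
redundancy is positive and finite.

\subsection{Weak compression and fixed-rate codes}

Let $\bq=(q_1,q_2,\ldots)$ be a sequence of distributions over $\N$. If $\{p\}$ is
Feller with respect to $q_1$, put
\[
\tau(p,\bq)=\inf_{K\ge1}\ \limsup_{t\to\infty}\ \min_{j\le2^{Kt}}D_t(p\|q_j).
\]
Otherwise put $\tau(p,\bq)=\infty$. By~\eqref{eq:jensen}, $\tau(p,\bq)\ge0$. Such
sequences are exactly as powerful as block codes, on all sources at once.

\begin{theorem}\label{thm:weak}
For every $\bq$ there is a code $Q$ with $\rho(p,Q)\le\tau(p,\bq)$ for all
distributions $p$ over $\N$. For every code $Q$ there is $\bq$ with
$\tau(p,\bq)\le\rho(p,Q)$ for all $p$. Consequently, every class satisfies
\[
\rho_w(\cP)=\min_{\bq}\ \sup_{p\in\cP}\tau(p,\bq).
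\]
\end{theorem}

\begin{proof}
Given $\bq$, let $Q_n$ mix the memoryless sources with marginals
$(1-\frac1n)q_j+\frac1nq_1$, with weights $1/(j(j+1))$. Suppose that
$\tau(p,\bq)<r$. Then there is $K$ such that, for all large $t$, some $j\le2^{Kt}$
has $D_t(p\|q_j)\le r$. Given $\delta>0$, take $t=\lceil n/L\rceil$ with $L$ large.
The weight of $j$ costs at most $2Kt+1\le\delta n$ bits.
Lemma~\ref{lm:direct}(b) gives $\rho(p,Q)\le r+2\delta$.

Given $Q$, let $q_1$ be the distribution $q_0$ of Corollary~\ref{cor:feller}. For
each $b\ge1$, apply Lemma~\ref{lm:converse} with $\gamma=1/2$ and $\delta=1/(b+1)$.
We obtain a constant $K_b$, and for all large $n$ a list $\cL_{b,n}$ built from
$Q_n$. Write these lists after $q_1$, in increasing order of $m=(b+1)n$. At most
$m^2$ pairs have $(b+1)n\le m$. So $\cL_{b,n}$ ends by position
$1+m^22^m\le2^{3m}$.

Suppose that $\rho(p,Q)<r$. By Corollary~\ref{cor:feller}(a), $\{p\}$ is Feller with
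respect to $q_1$. Let $b\ge r$ and $n=K_bt$. For large $t$, the list $\cL_{b,n}$
contains $q$ with $D_t(p\|q)\le r+1/(b+1)$. Its position is at most
$2^{3(b+1)K_bt}$. Letting $b\to\infty$ gives $\tau(p,\bq)\le r$.
\end{proof}

As in Kieffer's theorem, the condition for zero redundancy also covers sources with
memory.

\begin{corollary}\label{cor:shannon}
Let $\cP$ be a class of distributions of finite entropy. The following are
equivalent.
\begin{enumerate}
\item[(a)] For every $R>0$, some fixed-rate code of rate $R$ is reliable for all
memoryless sources $p\in\cP$ with $H(p)<R$.
\item[(b)] Some $\bq$ has $\tau(p,\bq)=0$ for all $p\in\cP$.
\item[(c)] For every $R>0$, some fixed-rate code of rate $R$ is reliable for all
stationary ergodic sources with marginal in $\cP$ and entropy rate below $R$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (c) implies (a). Statement (a) says that $\rho_w(\cP)=0$, so it implies (b)
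by Theorem~\ref{thm:weak}.

Assume (b). For each $k$ there are distributions $U_{k,n}$ over $\{1,\ldots,k\}^n$
with the following property. For every stationary ergodic source on this alphabet,
$\limsup_n\frac1n\log(1/U_{k,n})$ is almost surely at most the entropy rate. The
Lempel--Ziv code provides them~\cite[Section 13.5]{CT06}. Let $x^n\wedge k$ be the
string with letters $\min(x_i,k)$, and put
\[
Q_n(x^n)=\sum_{k,j\ge1}\frac{U_{k,n}(x^n\wedge k)}{k(k+1)\,j(j+1)}
\prod_{i:\,x_i\ge k}\frac{q_1(x_i)+q_j(x_i)}2 .
\]
The total mass of $Q_n$ is at most one. So $A_n=\{Q_n\ge2^{-nR}\}$ has rate $R$.

Consider a stationary ergodic source with marginal $p\in\cP$ and entropy rate
$h=R-4\delta$, where $\delta>0$. Fix $k$ and $\eta>0$. Since $\tau(p,\bq)=0$, we can
choose $L$ so that, for large $n$ and $t=\lceil n/L\rceil$, some $j$ satisfies
\[
D_t(p\|q_j)\le\eta,\qquad\log\big(k(k+1)j(j+1)\big)\le\delta n .
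\]
We keep only this term of $Q_n$. The truncated source is stationary and ergodic,
with entropy rate at most $h$. So $\log(1/U_{k,n})\le(h+\delta)n$ with probability
tending to one.

By the Feller condition and the union bound, with probability tending to one all
$n$ letters have $\log(p(X_i)/q_1(X_i))\le t$. On this event the product in $Q_n$
costs at most $\sum_if(X_i)$ bits, where
\[
f(x)=\mathbf 1\{x\ge k\}\Big(1+\log\frac1{p(x)}
+\min\Big\{\log\frac{p(x)}{q_j(x)},t\Big\}\Big)\ \ge\ 0 .
\]
Applying~\eqref{eq:jensen} to $\{x<k\}$ gives $E_pf\le\eta+\eta_k+2^{1-t}$, where
\[
\eta_k=\sum_{x\ge k}p(x)\Big(1+\log\frac1{p(x)}\Big)+p(X<k)\log\frac1{p(X<k)} .
\]
By Markov's inequality for $\sum_if(X_i)$, the upper limit of the probability of
$A_n^c$ is at most $(\eta+\eta_k)/\delta$. The sets $A_n$ do not depend on $k$ or
$\eta$. Since $H(p)<\infty$, we have $\eta_k\to0$, and (c) follows.
\end{proof}

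Kieffer's condition~\eqref{eq:kieffer} implies (b). Indeed, let $q_1=q$, which is
Feller for each $p$ because the log likelihood ratio is integrable. List after it
the rational mixtures of $q$ with finitely supported rational distributions. Then
$\inf_jD(p\|q_j)=0$. By Proposition~\ref{pr:J}, the implication is strict.

In Proposition~\ref{pr:Ic}, one prior defeats every code. The next theorem shows
that for Borel classes this is always the explanation. Its proof combines the
argument for most sources in~\cite{MF95} with a nested construction of the kind used
for packing measures~\cite{JP95}.

\begin{theorem}\label{thm:prior}
Let the class $\cP$ be a Borel subset of $\ell_1$, and let $0<r<\rho_w(\cP)$. There
is a prior $\pi$, supported on a compact subset of $\cP$, such that every code $Q$
has $\rho(p,Q)\ge r$ for $\pi$-almost every $p$.
\end{theorem}

\begin{proof}
Call a set of distributions \emph{$\epsilon$-small} if it is covered by countably
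many classes $\cF$ with $\limsup_nR_n(\cF,\epsilon)/n\le r$. If $\cP$ were
$1/k$-small for every $k\ge2$, mixing the countably many codes involved would give
$\rho_w(\cP)\le r$. So we can fix $\epsilon$ for which $\cP$ is not small.

There are a complete separable metric space $\Omega$ and a continuous surjection
$f:\Omega\to\cP$~\cite[Theorem 13.7]{Kec95}. Remove from $\Omega$ all open sets with
small image. Their union is the union of countably many of them, so it too has
small image. The remaining closed set $\Omega'$ is therefore nonempty, and no
nonempty relatively open $U\subset\Omega'$ has small image.

Take such a set $U$. By Lemma~\ref{lm:dual}, for arbitrarily large $n$ there are
$\lceil2^{rn}\rceil$ points $z_i\in U$ and disjoint sets $S_i\subset\N^n$ such that
$f(z_i)$ gives $S_i$ probability at least $\epsilon/2$. By continuity, $z_i$ has a
relatively open neighborhood $U_i$, with closure inside $U$, on which this
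probability exceeds $\epsilon/3$. Call the $U_i$ the children of $U$.

Starting from $\Omega'$, build a tree in this way. At depth $d\ge1$, use a length
$n\ge d$ and children of diameter at most $2^{-d}$. Every branch determines a point
of $\Omega'$, and so a source in $\cP$. This map from the compact space of branches
is continuous. Let $\pi$ be the law of the source when each child is chosen
uniformly.

Fix $Q$ and $\delta>0$. At a node with length $n$, at most a fraction
$2^{-\delta n}$ of the children have $Q_n(S_i)>2^{-(r-\delta)n}$. By the
Borel--Cantelli lemma, almost every branch passes through only finitely many such
children. At each of its other nodes, the source $p$ of the branch satisfies
\[
p\big(\imath_{Q_n}>(r-2\delta)n\big)\ge p(S_i)-2^{(r-2\delta)n}Q_n(S_i)
\ge\epsilon/3-2^{-\delta n}.
\]
So $\rho(p,Q)\ge r-2\delta$ almost surely. Let $\delta\to0$ along a sequence.
\end{proof}

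\section{Classes defined by their tails}

Let $G:[0,\infty)\to[0,1]$ be nonincreasing with limit zero, and let
\[
\cP_G=\{p:\ p(\log X>s)\le G(s)\text{ for all }s\ge0\}.
\]
Every tight class lies in some $\cP_G$. By evaluating our formulas on $\cP_G$, we
find the best guarantee that follows from a given degree of tightness. The lower
bound rests on the next lemma, in which $h$ is the binary entropy function.

\begin{lemma}\label{lm:window}
Let $I\subset\{1,\ldots,t\}$, and let $w_i\ge0$, $i\in I$, have sum $\beta\le1$. Let
$\cL$ be a set of at most $2^{t^2}$ distributions. One can spread each $w_i$ over
at most $t^5$ letters of $T_i$ so that the following holds. If $p$ has these
probabilities on $B=\bigcup_{i\in I}T_i$, then for every $q\in\cL$,
\[
D_t(p\|q)\ge\sum_{i\in I}iw_i-\beta(3+6\log t)-h(\beta)-2^{1-t}.
\]
\end{lemma}

\begin{proof}
If $X$ is uniform on $T_i$, then $P(\log(1/q(X))<i-s)\le2^{-s}$. So
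$\min\{\log(1/q(X)),i\}$ has mean at least $i-2$. Draw $t^5$ letters independently
and uniformly from $T_i$. By Hoeffding's inequality, the sample average of this
quantity is below $i-3$ with probability at most $e^{-2t^3}$. Since
$t2^{t^2}e^{-2t^3}<1$, there are draws for which the average is at least $i-3$ for
all $i\in I$ and $q\in\cL$. Give each draw from $T_i$ probability $w_i/t^5$.

The letters of $B$ contribute at most $\beta\log(t^6/\beta)$ to the entropy of $p$.
For $x\in T_i$ with $i\le t$,
\[
\min\Big\{\log\frac{p(x)}{q(x)},t\Big\}\ge
\min\Big\{\log\frac1{q(x)},i\Big\}-\log\frac1{p(x)} .
\]
So $B$ contributes at least $\sum_i(i-3)w_i-\beta\log(t^6/\beta)$ to $D_t(p\|q)$.
Apply~\eqref{eq:jensen} to the complement of $B$ and add.
\end{proof}

\begin{theorem}\label{thm:tails}
If $sG(s)\to0$, then
\[
\rho_w(\cP_G)=\rho_s(\cP_G)=\overline C(\cP_G)
=\limsup_{t\to\infty}\int_{\log t}^tG(s)\,ds ,
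\]
and $\underline C(\cP_G)$ is the corresponding lower limit. Otherwise
$\rho_w(\cP_G)=\rho_s(\cP_G)=\infty$. In both cases, $\rho_w$ is unchanged if we keep
only the members of finite entropy.
\end{theorem}

\begin{proof}
Suppose first that $sG(s)\to0$, and let $J_t=\int_{\log t}^tG$. The class is Feller
with respect to $q_0(x)=1/(x(x+1))$, because $\log(p(x)/q_0(x))\le2\log x+1$.

\emph{Upper bound.} Let $k=\lceil\sqrt t\rceil$, and let $u(x)=2^{-i}/((i+1)(i+2))$
for $x\in T_i$. Given $p$, normalize the function
\[
\frac{\lceil tp(x)\rceil}t\,\mathbf 1\{x\le k\}+\frac{u(x)}{\log t}
\]
to a distribution $q$. The normalizing constant is at most $1+o(1)$. For large $t$,
at most $(t+1)^k\le2^t$ distributions arise. For $x\le k$ we have
$\log(p(x)/q(x))\le o(1)$, and for $x>k$ we have $\log(1/q(x))\le(1+o(1))\log x$.
Thus, uniformly over all distributions $p$,
\begin{equation}\label{eq:upper}
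D_t(p\|q)\le o(1)+(1+o(1))\,E_p[\min(\log X,t);\,X>k].
\end{equation}
For $p\in\cP_G$ the expectation is at most $G(\log k)\log t+J_t=J_t+o(1)$. Hence
$\ou\le\limsup J_t$ and $\un\le\liminf J_t$.

\emph{Lower bound.} Let $w_i=G(i+1)-G(i+2)$. Suppose that $p(T_i)\le w_i$ for all
$i\ge1$. Then $p(\log X>s)\le G(\lfloor s\rfloor+1)\le G(s)$, so $p\in\cP_G$. Take
$I_t=\{\lceil\log t\rceil,\ldots,t\}$. Its total weight $\beta_t$ is at most
$G(\log t)$, so $\beta_t\log t\to0$. Summation by parts gives
\[
\sum_{i\in I_t}iw_i\ge J_t-3G(\log t)-tG(t)=J_t-o(1).
\]
Apply Lemma~\ref{lm:window}, and put the remaining probability on the letter 1. For
any $2^{t^2}$ distributions, this gives $p\in\cP_G$ with $D_t\ge J_t-o(1)$ against
all of them. So $\ou=\limsup J_t$ and $\un=\liminf J_t$. Theorem~\ref{thm:main} now
gives the values of $\rho_s$, $\overline C$ and $\underline C$.

For $\rho_w$, fix $\bq$. Choose $t_1<t_2<\cdots$ along which $J_t$ tends to its upper
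limit. Take them so sparse that the sets $I_{t_l}$ are disjoint and
$\beta_{t_l}\log(t_l^6/\beta_{t_l})\le2^{-l}$. For each $l$, apply
Lemma~\ref{lm:window} to $I_{t_l}$ and the first $2^{t_l^2}$ members of $\bq$. Put
the remaining probability on the letter 1. We obtain a single $p\in\cP_G$ of finite
entropy with $\tau(p,\bq)\ge\limsup J_t$. Theorem~\ref{thm:weak} and
$\rho_w\le\rho_s$ complete this case.

Now suppose that $sG(s)\not\to0$. There are $c>0$ and integers $i_l$ with
$i_{l+1}\ge2i_l$ and $G(i_l+1)\ge c/i_l$. Given $\bq$, put probability $c/(2i_l)$ on
a letter of $T_{i_l}$ whose $q_1$-probability is at most $2^{-i_l}$. Put the rest on
the letter 1. The levels from $l$ onward have total probability at most $c/i_l$, so
this $p$ lies in $\cP_G$. It has finite entropy. For large $l$,
\[
p\big(\log(p(X)/q_1(X))>i_l/2\big)\ge c/(2i_l).
\]
So $\{p\}$ is not Feller with respect to $q_1$, and $\tau(p,\bq)=\infty$.
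\end{proof}

We close with three comments. First, the critical tail in Theorem~\ref{thm:tails}
involves all the iterated logarithms. Let $g(s)=1$ for $s\le1$ and
$g(s)=g(\ln s)/s$ for $s>1$. Thus
\[
g(s)=\frac1{s\,\ln s\,\ln\ln s\cdots},
\]
where the product continues as long as the factors exceed one. Differentiation
shows that $\int_{\ln t}^tg=1$ for all $t\ge1$, and $sg(s)\to0$. So the class with
$G=\min(1,cg)$ has capacity and redundancy exactly $c$. If $G=o(g)$ the redundancy
is zero, even when $\int G=\infty$. If $g=o(G)$ it is infinite.

Second, finite single letter average redundancy is compatible with positive
capacity, although $\cB$ does not show this. The class $\{p:E_p\log X\le c\}$ has
single letter redundancy at most $2c+1$, and both of its capacities equal $c$. The
upper bound follows from~\eqref{eq:upper}. The lower bound follows from
Lemma~\ref{lm:window} with the single block $i=\lceil\sqrt t\rceil$ and
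$w_i=c/(i+1)$.

Third, for a class that is not Feller, Theorem~\ref{thm:main} determines
$\limsup_nR_n(\epsilon)/n$ in the two limits $\epsilon\downarrow0$ and
$\epsilon\uparrow1$. We do not have a single letter formula for its value at a fixed
$\epsilon$ in between.

\end{document}
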